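# Sharp Bounds on the Value of Information Discovery in Robust Optimization with Continuous Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be gained by querying at most $q$ parameters in a robust problem with continuous recourse, a compact convex uncertainty set, and $m$ uncertain linear constraints. Karabas, Lefebvre, and Poss showed that nothing is gained when $m=1$. We first bound the optimal cost from below by a static problem in which each constraint puts weight $\alpha$ on its worst case and $1-\alpha$ on its best case. We determine the largest $\alpha$ that is valid for all data and show that it is at least $1/\min\{m,q+1\}$. This gives a necessary and sufficient condition for discovery to be worthless for all data. Then, we turn to packing problems with a certain objective, whose constraints may involve all parameters. For every uncertainty set, the largest factor by which discovery improves on the static solution is exactly $\kappa=1/\alpha$. For decision rules of degree $d$, it is exactly $\kappa\sin^2(\min\{\pi/2,(d+1)\arcsin\kappa^{-1/2}\})$, which is below $4$ for affine rules. Last, we determine the largest factor for $K$-adaptability, over all uncertainty sets, up to absolute constants. It equals $(\frac12+o(1))\ln^2K$ when $m$ and $q+1$ are at least $K$.

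*Key words and phrases.* robust optimization, decision-dependent information discovery, value of information, affine decision rules, $K$-adaptability.

## 1. Introduction

Robust optimization with decision-dependent information discovery (DDID), introduced by Vayanos et al. (2026), lets a decision maker choose which uncertain parameters to observe before completing her decision. Observations are expensive, and so is optimizing over them. It is therefore useful to know how much they can be worth, and how much of this value survives the approximations used in practice.

We consider problems of the form

$$\inf_{x\in\mathcal X,\,w\in\mathcal W}\ \sup_{\mu\in\Xi}\ \inf_{y\in\mathcal Y(w,x,\mu)}c^\top y,\tag{DDID}$$

where $\mathcal X$ is the first-stage set, possibly mixed-integer, $\mathcal W\subseteq\{0,1\}^{n_\xi}$ is the set of allowed queries, and $\Xi\subseteq\mathbb R^{n_\xi}$ is the uncertainty set. The scenarios consistent with an observation form the set $\Xi(w,\mu):=\{\xi\in\Xi:w\circ\xi=w\circ\mu\}$, and

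$$\mathcal Y(w,x,\mu):=\{y\in\mathcal Y_0(x):f_i(x,y,\xi)\le0\text{ for all }i\in[m],\ \xi\in\Xi(w,\mu)\}.$$

Here, $\mathcal Y_0(x)$ collects the certain constraints, and $f_i(x,y,\xi):=T_i(\xi)x+W_i(\xi)y-h_i$ with $T_i$ and $W_i$ affine. We assume $\|w\|_1\le q$ for all $w\in\mathcal W$. Without queries, the problem becomes

$$\inf\{c^\top y:x\in\mathcal X,\ y\in\mathcal Y_0(x),\ f_i(x,y,\xi)\le0\text{ for all }i\in[m],\ \xi\in\Xi\}.\tag{static}$$

Karabas et al. (2026, Theorem 3) proved that the two problems have the same optimal cost when $m=1$ and $\Xi$ is a downward monotone polytope, extending an observation of Omer et al. (2024). For $m\ge2$, they showed numerically that discovery can help, and compared affine decision rules with $K$-adaptability experimentally. Recent theoretical work on DDID, such as Chen et al. (2026), has mainly addressed its complexity.

More is known when all parameters are observed. Static solutions are optimal under constraint-wise uncertainty (Ben-Tal et al. 2004; Marandi and den Hertog 2018). Wei and Zhang (2024) give conditions for their optimality on a given instance, and Leclère (2026) characterizes when affine rules are exact for all right-hand sides under fixed recourse. Approximation bounds for static solutions have been derived from the symmetry of $\Xi$ (Bertsimas et al. 2011a; Bertsimas and Goyal 2013) and from the coupling between constraints (Bertsimas et al. 2015; Bertsimas et al. 2023). For packing problems, the factor $m$ is known to be tight for static solutions, and El Housni and Goyal (2018) give instances on which polynomially many static pieces approximate the optimum no better than $m^{1-\varepsilon}$. For column-wise uncertainty with $n$ columns, Awasthi et al. (2019) prove that static solutions are within $O(\log n\log(m+n))$ of the optimum.

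**Contributions.** In Section 2, we extend the theorem of Karabas et al. (2026) to any number of constraints and any compact convex $\Xi$, without sign assumptions. Theorem 1 gives a static lower bound on (DDID) with the best possible weight. It also characterizes when discovery is worthless for all data. For downward monotone polytopes, this can be tested by linear programming for each query vector.

In Section 3, we consider packing problems with a certain objective. Theorem 2 gives, for every uncertainty set, the exact largest gain of arbitrary policies and of polynomial rules of each degree. The former can be as large as $\min\{m,q+1\}$, while affine rules always gain less than $4$. We are not aware of an earlier dimension-free limit of this kind for uncertain recourse.

In Section 4, we treat $K$-adaptability for the same problems. Theorem 3 determines its largest gain up to absolute constants for all $m$, $q$, and $K$, and asymptotically when $\min\{m,q+1\}\ge K$. It strengthens the result of El Housni and Goyal (2018): polynomially many pieces gain only $O(\log^2m)$ on every such instance, and this order is attained.

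**Notation.** We write $[n]:=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\mathbb R^n$, $H_n$ for the $n$-th harmonic number, and $\xi_S$ for the subvector of $\xi$ indexed by $S$. The optimal cost of a problem is denoted by $z(\cdot)$.

## 2. Basic properties

We first measure to what extent the worst cases of different constraints can produce the same observation. We then show that this measure governs the value of discovery. The following assumption is in force throughout the paper.

**Assumption 1.** *The set $\mathcal W$ is non-empty, $\Xi$ is non-empty, compact, and convex, and each $\mathcal Y_0(x)$ is compact and convex.*

### 2.1. Admissible weights

A *structure* consists of $\Xi$, $\mathcal W$, and sets $S_1,\dots,S_m\subseteq[n_\xi]$. An instance has this structure if each $f_i$ depends on $\xi$ only through $\xi_{S_i}$. The structure is *dense* if $S_i=[n_\xi]$ for all $i$. We let

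$$E(w):=\{(\eta^1,\dots,\eta^m)\in\Xi^m:w\circ\eta^1=\dots=w\circ\eta^m\}.$$

**Definition 1.** A weight $\alpha\in[0,1]$ is *admissible* for $w$ if, for all $\xi^1,\dots,\xi^m\in\Xi$, there are $\eta\in E(w)$ and $\zeta^1,\dots,\zeta^m\in\Xi$ such that

$$\eta^i_{S_i}=\big(\alpha\xi^i+(1-\alpha)\zeta^i\big)_{S_i},\qquad i\in[m].\tag{1}$$

We let $\alpha^*$ be the largest weight that is admissible for all $w\in\mathcal W$.

For a dense structure, admissibility means that, with $P:=w\circ\Xi$,

$$\bigcap_{i\in[m]}\big(\alpha p^i+(1-\alpha)P\big)\ne\emptyset\quad\text{for all }p^1,\dots,p^m\in P.\tag{2}$$

The next lemma shows that $\alpha^*$ is well defined. Its last step is the classical proof of the Minkowski–Radon bound on the asymmetry of a convex body.

**Lemma 1.** *The weights admissible for $w$ form a closed interval containing $0$ and $1/\min\{m,\|w\|_1+1\}$.*

*Proof.* Closedness follows from compactness. If $\beta<\alpha$, then $\alpha\xi+(1-\alpha)\zeta=\beta\xi+(1-\beta)\zeta'$ for a convex combination $\zeta'$ of $\xi$ and $\zeta$. Hence, $\beta$ is admissible whenever $\alpha$ is.

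It remains to verify (2), which implies admissibility for every structure. For $\alpha=1/m$, the average of the $p^i$ is a common point. Now let $k:=\|w\|_1$ satisfy $k+1<m$, and let $\alpha=1/(k+1)$. By the same averaging, any $k+1$ of the sets in (2) intersect. These sets are convex and lie in a space of dimension $k$, so Helly's theorem gives (2). $\square$

Weights that are not admissible have a linear certificate.

**Lemma 2.** *If $\alpha$ is not admissible for $w$, there are linear functions $\ell_i$ of $\xi_{S_i}$ such that*

$$\max_{\eta\in E(w)}\sum_i\ell_i(\eta^i)<\sum_i\Big(\alpha\max_\Xi\ell_i+(1-\alpha)\min_\Xi\ell_i\Big).\tag{3}$$

*If the structure is dense, each $\ell_i$ can be taken to depend only on $w\circ\xi$.*

*Proof.* For some $\xi^1,\dots,\xi^m\in\Xi$, the compact convex sets $\{(\eta^i_{S_i})_i:\eta\in E(w)\}$ and $\prod_i(\alpha\xi^i+(1-\alpha)\Xi)_{S_i}$ are disjoint. Strict separation gives (3) with $\ell_i(\xi^i)$ in place of $\max_\Xi\ell_i$, which implies (3). For the last claim, note that (2) also expresses admissibility when every $S_i$ is the support of $w$, and apply the first claim to that structure. $\square$

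### 2.2. Value of information discovery

We compare (DDID) with the static problem in which each constraint is evaluated by the criterion of Hurwicz (1951). Let

$$f_i^\alpha(x,y):=\alpha\max_{\xi\in\Xi}f_i(x,y,\xi)+(1-\alpha)\min_{\xi\in\Xi}f_i(x,y,\xi),$$

$$z_\alpha:=\inf\{c^\top y:x\in\mathcal X,\ y\in\mathcal Y_0(x),\ f^\alpha_i(x,y)\le0\text{ for all }i\in[m]\}.$$

The value $z_\alpha$ is nondecreasing in $\alpha$, and $z_1=z(\text{static})$.

We use the theorem of Kakutani (1941): a set-valued map from a non-empty compact convex subset of a Euclidean space to itself, with closed graph and non-empty convex values, has a fixed point.

**Lemma 3.** *Let $\alpha$ be admissible for $w$. Let $x$ and $z$ be such that, for each $\mu\in\Xi$, the set $\mathcal Y(w,x,\mu)$ contains a point of cost at most $z$. Then, some $y\in\mathcal Y_0(x)$ satisfies $c^\top y\le z$ and $f_i^\alpha(x,y)\le0$ for all $i$.*

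*Proof.* We omit $x$ and let $C:=\{y\in\mathcal Y_0(x):c^\top y\le z\}$. Map each $(y,(\xi^i)_i,\eta)\in C\times\Xi^m\times E(w)$ to the product of the sets

$$\{y'\in C:f_i(y',\eta^i)\le0\text{ for all }i\},\qquad\prod_i\operatorname*{arg\,max}_{\xi\in\Xi}f_i(y,\xi),$$

$$\{\tilde\eta\in E(w):\tilde\eta^i_{S_i}\in(\alpha\xi^i+(1-\alpha)\Xi)_{S_i}\text{ for all }i\}.$$

The first set is non-empty because all $\eta^i$ lie in $\Xi(w,\eta^1)$. The third is non-empty by admissibility. All three are convex, and the graph is closed by continuity and compactness. At a fixed point, (1) holds for some $\zeta^i\in\Xi$, and $\xi^i$ maximizes $f_i(y,\cdot)$. Therefore,

$$0\ge f_i(y,\eta^i)=\alpha f_i(y,\xi^i)+(1-\alpha)f_i(y,\zeta^i)\ge f_i^\alpha(y).\qquad\square$$

We can now state the main result of this section.

**Theorem 1.** *Fix a structure. Then, $\alpha^*\ge1/\min\{m,q+1\}$, and the following hold.*

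1. *Every instance with this structure satisfies $z_{\alpha^*}\le z(\mathrm{DDID})\le z(\mathrm{static})$.*
2. *For each $\alpha\in(\alpha^*,1]$, some instance with this structure satisfies $z(\mathrm{DDID})<z_\alpha$.*

*In particular, $z(\mathrm{DDID})=z(\mathrm{static})$ holds for all instances with this structure if and only if $\alpha^*=1$.*

*Proof.* The bound on $\alpha^*$ is Lemma 1. For every $z>z(\text{DDID})$, some pair $(x,w)$ satisfies the hypothesis of Lemma 3, so $z_{\alpha^*}\le z$. A static solution is feasible after any observation, which completes the first claim.

For the second, choose $w$ for which $\alpha$ is not admissible, and take the $\ell_i$ from Lemma 2. Let $\mathcal X=\{1\}$, $f_i=\ell_i(\xi)x-y_i$, $c=(1,\dots,1)$, and $\mathcal Y_0=[-B,B]^m$ with $B\ge\max_i\max_\Xi|\ell_i|$. Then, $z_\alpha$ is the right-hand side of (3). After observing $w\circ\mu$, we may choose $y_i=\max_{\Xi(w,\mu)}\ell_i$. Hence, $z(\text{DDID})$ is at most the left-hand side of (3). $\square$

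Theorem 3 of Karabas et al. (2026) is the case $m=1$. Indeed, their recourse sets lie in a common box, which can be added to $\mathcal Y_0(x)$. Constraint-wise uncertainty also gives $\alpha^*=1$.

### 2.3. Downward monotone polytopes

The condition $\alpha^*=1$ becomes explicit for the uncertainty sets of Karabas et al. (2026).

**Corollary 1.** *Let $\Xi=\{\xi\ge0:A\xi\le r\}$ with $A\ge0$ be a polytope on which no coordinate vanishes identically. Let $\sigma_a(S):=\max_{\xi\in\Xi}\sum_{k\in S}A_{ak}\xi_k$. Discovery has no value for all instances with a given structure if and only if the support $Q$ of each $w\in\mathcal W$ satisfies:*

*(a) the sets $S_1\cap Q,\dots,S_m\cap Q$ are pairwise disjoint;*

*(b) $\sigma_a(S_i)+\sum_{j\ne i}\sigma_a(S_j\cap Q)\le r_a$ for each $i\in[m]$ and each row $a$ of $A$.*

*Proof.* Suppose that $1$ is admissible for $w$. If $k\in S_i\cap S_j\cap Q$ with $i\ne j$, then choosing $\xi^i_k>0$ and $\xi^j=0$ contradicts (1). This proves (a).

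Under (a), let $\bar\eta^i$ agree with $\xi^i$ on $S_i$, agree with $\xi^j$ on $S_j\cap Q$ for $j\ne i$, and vanish elsewhere. Condition (b) states exactly that all $\bar\eta^i$ lie in $\Xi$ for every choice of $\xi^1,\dots,\xi^m$. Any $\eta\in E(w)$ satisfying (1) with $\alpha=1$ has $\eta^i\ge\bar\eta^i$, so (b) is necessary. Conversely, (a) and (b) allow the choice $\eta=\bar\eta$. Theorem 1 concludes the proof. $\square$

**Example 1.** Let $\Xi=\{\xi\in[0,1]^{n_\xi}:\|\xi\|_1\le\Gamma\}$ with $\Gamma$ a positive integer, and let $\mathcal W=\{w:\|w\|_1\le q\}$ with $1\le q\le n_\xi$. For the dense structure,

$$1/\alpha^*=\min\{m,\max\{2,1+q/\Gamma\}\}.$$

To see this, let $\alpha=1/\max\{2,1+q/\Gamma\}$ and let $\mathbf 1$ be the all-ones vector on the queried coordinates. For each $p\in P$, we have $\frac{\alpha}{1-\alpha}(\mathbf 1-p)\in P$, so $\alpha\mathbf 1$ belongs to all sets in (2). With Lemma 1, this proves "$\le$".

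Conversely, let $m\ge2$ and $\|w\|_1=q$. Take $p^m=0$ and binary $p^1,\dots,p^{m-1}\in P$ covering $k:=\min\{q,(m-1)\Gamma\}$ coordinates. A common point in (2) is at least $\alpha$ on these coordinates and lies in $(1-\alpha)P$. Hence, $\alpha\le1-\alpha$ and $\alpha k\le(1-\alpha)\Gamma$, which proves "$\ge$". In particular, for $\Gamma=1$, the bound on $\alpha^*$ in Theorem 1 is attained.

## 3. Polynomial decision rules

We now turn the weight $\alpha^*$ into exact ratios, first solving a univariate extremal problem and then applying it along segments of $\Xi$.

### 3.1. Packing problems

An instance has *nonnegative loads* if $h_i=1$ and

$$L_i(x,y,\xi):=T_i(\xi)x+W_i(\xi)y\ge0$$

for all $i\in[m]$, $x\in\mathcal X$, $y\in\mathcal Y_0(x)$, and $\xi\in\Xi$. It is a *packing instance* if, in addition, $\{(x,y):x\in\mathcal X,\ y\in\mathcal Y_0(x)\}$ is closed under multiplication by scalars in $[0,1]$, and $-\infty<z(\text{static})<0$. We then call $-c^\top y$ the profit.

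Given $(x,w)$, a *policy* is a map $y:w\circ\Xi\to\mathcal Y_0(x)$ with $L_i(x,y(w\circ\xi),\xi)\le1$ for all $i$ and $\xi\in\Xi$. Its cost is $\sup_{\xi\in\Xi}c^\top y(w\circ\xi)$. Polynomial policies are those considered by Bertsimas et al. (2011b), and the rules of Karabas et al. (2026) have degree one.

The *gain* of a class of policies on a packing instance is its best worst-case profit, over all $(x,w)$, divided by the static profit. To bound the gain by $\rho\ge1$, it suffices to turn each policy into a single point $(x,y)$ of no larger cost whose loads are at most $\rho$ on $\Xi$. Indeed, $(x,y)/\rho$ is then feasible for (static).

### 3.2. A univariate extremal problem

For an integer $d\ge0$ and a real $\kappa\ge1$, define

$$\rho_d(\kappa):=\kappa\sin^2\Big(\min\Big\{\frac\pi2,\ (d+1)\arcsin\frac1{\sqrt\kappa}\Big\}\Big).$$

Let $\mathcal G_d$ be the set of polynomials $g$ of degree at most $d$ with $0\le tg(t)\le1$ on $[0,1]$.

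We use the Bernstein–Szegő inequality (Borwein and Erdélyi 1995, Section 5.1): a real trigonometric polynomial $\psi$ of degree at most $n$ with $|\psi|\le1$ satisfies $(\psi')^2+n^2\psi^2\le n^2$. The first part of the next lemma is a form of a classical lemma of M. Riesz. The second part uses the Fejér kernel.

**Lemma 4.** *Every $g\in\mathcal G_d$ satisfies $g(1/\kappa)\le\rho_d(\kappa)$ and $g(0)\le(d+1)^2$. Moreover, for each $\kappa\ge1$, there are $g\in\mathcal G_d$ and $s\ge0$ such that*

$$g(t)\ge\rho_d(\kappa)-s\,(t-1/\kappa)\quad\text{for all }t\in[0,1].\tag{4}$$

*Proof.* Let $n:=d+1$, $u(t):=tg(t)$, and $\psi(\varphi):=1-2u(\sin^2(\varphi/2))$. This is a trigonometric polynomial of degree at most $n$ with $|\psi|\le1$ and $\psi(0)=1$. By the Bernstein–Szegő inequality, the derivative of $\arccos\psi$ is at most $n$ in absolute value wherever $|\psi|<1$. Hence, $\psi(\varphi)\ge\cos n\varphi$ on $[0,\pi/n]$, that is,

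$$u(\sin^2\theta)\le\sin^2n\theta\quad\text{for }0\le\theta\le\pi/(2n).$$

Together with $u\le1$, this gives $g(1/\kappa)\le\rho_d(\kappa)$. Dividing by $\sin^2\theta$ and letting $\theta\to0$ gives $g(0)\le n^2$.

For the second part, $g=1$ works when $d=0$, so let $d\ge1$. Define $F\in\mathcal G_d$ by $F(\sin^2\theta)=\sin^2n\theta/\sin^2\theta$. Its factorization is

$$F(t)=n^2\prod_{j=1}^d(1-t/t_j),\qquad t_j:=\sin^2(j\pi/n).$$

On $[0,t_1]$, all factors are affine, nonnegative, and nonincreasing. Thus, $F$ is convex and nonincreasing there, with $F(t_1)=0$. The tangent at any $a\in[0,t_1]$ therefore lies below $F$ on $[0,t_1]$ and is nonpositive beyond $t_1$. Since $F\ge0$ on $[0,1]$, it lies below $F$ on the whole interval.

Take $a:=\min\{1/\kappa,\sin^2(\pi/(2n))\}\le t_1$, $\gamma:=\kappa a\le1$, and $g(t):=\gamma F(\gamma t)$. Then, $g\in\mathcal G_d$ and $g(1/\kappa)=\kappa aF(a)=\rho_d(\kappa)$. The tangent inequality for $F$ at $a$ gives (4). $\square$

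### 3.3. The exact gain

The next theorem shows that the largest gains depend on $\Xi$, $\mathcal W$, and $m$ through a single number.

**Theorem 2.** *Fix $\Xi$, $\mathcal W$, and $m$. Let $\kappa:=1/\alpha^*$ for the dense structure, so that $\kappa\le\min\{m,q+1\}$.*

1. *Consider an instance with nonnegative loads and a policy for $(x,w)$ of cost at most $z$. Some $y\in\mathcal Y_0(x)$ has cost at most $z$ and loads at most $\kappa$ on $\Xi$. If the policy is a polynomial of degree at most $d$, then $\kappa$ can be replaced by $\rho_d(\kappa)$.*
2. *Over all packing instances with these $\Xi$, $\mathcal W$, and $m$, the maximum gain is exactly $\kappa$ for arbitrary policies, and exactly $\rho_d(\kappa)$ for polynomial policies of degree at most $d$.*

*Proof.* We omit $x$ and let $P:=w\circ\Xi$. Lemma 3 gives a point $y$ with $\alpha^*\max_\Xi L_i+(1-\alpha^*)\min_\Xi L_i\le1$. Since $L_i\ge0$, its loads are at most $\kappa$.

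Now let $y(\cdot)$ be a polynomial policy. For any $i$ and any $\xi,\zeta\in\Xi$, let $\xi(t):=t\xi+(1-t)\zeta$ and

$$g(t):=L_i\big(y(w\circ\xi(t)),\xi\big).\tag{5}$$

This polynomial has degree at most $d$. Since loads are nonnegative and affine in the scenario,

$$0\le tg(t)\le L_i\big(y(w\circ\xi(t)),\xi(t)\big)\le1\quad\text{on }[0,1].$$

Thus, $g\in\mathcal G_d$. Next, map each $(p,(\xi^i)_i)\in P\times\Xi^m$ to

$$\bigcap_i\big(\alpha^*\,w\circ\xi^i+(1-\alpha^*)P\big)\ \times\ \prod_i\operatorname*{arg\,max}_{\xi\in\Xi}L_i(y(p),\xi).$$

By (2) and the continuity of $y(\cdot)$, Kakutani's theorem applies. At a fixed point, for each $i$, we have $p=w\circ(\alpha^*\xi^i+(1-\alpha^*)\zeta^i)$ for some $\zeta^i\in\Xi$. Applying Lemma 4 to (5) with $(\xi,\zeta)=(\xi^i,\zeta^i)$ yields

$$\max_{\xi\in\Xi}L_i(y(p),\xi)=g(1/\kappa)\le\rho_d(\kappa).$$

The point $y(p)$ proves the first claim, and hence the upper bounds in the second.

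We turn to the lower bounds, which are trivial if $\kappa=1$. Otherwise, choose $w$ whose largest admissible weight is $1/\kappa$. For $\alpha\in(1/\kappa,1]$, take functions $\ell_i$ of $w\circ\xi$ as in Lemma 2, and let $R_i:=\max_\Xi\ell_i-\min_\Xi\ell_i$. Then, (3) reads

$$\sum_i\Big(\ell_i(\xi)-\min_\Xi\ell_i\Big)<\alpha\sum_iR_i\quad\text{for all }\xi\in\Xi.$$

In particular, $\sum_iR_i>0$. Let $\lambda_i:=R_i/\sum_jR_j$, and let $\tau_i:=(\ell_i-\min_\Xi\ell_i)/R_i$ if $R_i>0$. If $R_i=0$, let $\tau_i$ be a copy of one of the other $\tau_j$.

The affine functions on $P$ with minimum $0$ and maximum $1$ form a compact set. Letting $\alpha\downarrow1/\kappa$ along a subsequence, we obtain such functions $\tau_i$ and $\lambda\in\Delta_m$ with $\sum_i\lambda_i\tau_i\le1/\kappa$ on $P$.

Take $g$ satisfying (4) and $B\ge\max\{1,\max_{[0,1]}g\}$. Consider the packing instance with no first-stage variable, $\mathcal Y_0=[0,B]^m$, profit $\lambda^\top y$, and loads $\tau_i(w\circ\xi)y_i$. Its static profit is $1$. The rule $y_i(p):=g(\tau_i(p))$ is a policy of degree at most $d$, and its profit satisfies

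$$\sum_i\lambda_ig(\tau_i(p))\ge\rho_d(\kappa)-s\Big(\sum_i\lambda_i\tau_i(p)-\frac1\kappa\Big)\ge\rho_d(\kappa).$$

Finally, $\rho_d(\kappa)=\kappa$ for $d+1\ge\frac\pi2\sqrt\kappa$, which settles the case of arbitrary policies. $\square$

For affine rules, the formula gives

$$\rho_1(\kappa)=\begin{cases}\kappa,&\kappa\le2,\\4(1-1/\kappa),&\kappa\ge2.\end{cases}$$

For budgeted uncertainty with integer $\Gamma$, Example 1 gives $\kappa$ in closed form. Note that the first claim of Theorem 2 keeps $x$ fixed, so it also applies to integer first-stage decisions.

### 3.4. Uncertain profits

The dimension-free bound $(d+1)^2$ remains valid when the objective is uncertain.

**Proposition 1.** *Consider an instance with nonnegative loads, and replace $c$ by an affine function $c(\xi)$ of arbitrary sign. Suppose a policy of degree at most $d$ satisfies $c(\xi)^\top y(w\circ\xi)\le z$ on $\Xi$. Then, some $y\in\mathcal Y_0(x)$ satisfies $c(\xi)^\top y\le z$ and has loads at most $(d+1)^2$ on $\Xi$.*

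*Proof.* Let $C$ be the compact convex set of points of $\mathcal Y_0(x)$ with loads at most $(d+1)^2$ on $\Xi$. Applying the bound $g(0)\le(d+1)^2$ to (5) shows that $y(w\circ\zeta)\in C$ for all $\zeta\in\Xi$. Hence, $\max_{\xi\in\Xi}\min_{y\in C}c(\xi)^\top y\le z$, and the minimax theorem gives the result. $\square$

Arbitrary policies obey no such bound, even in the fractional knapsack model of Karabas et al. (2026).

**Example 2.** Take two items, $y\in[0,1]^2$, budgeted uncertainty with $\Gamma=q=1$, and $M\ge1$. The profit is $M^2(1-\xi_1)y_1+My_2$, and the capacity constraint is $M\xi_2y_2\le1$. The static profit is $1$.

After observing $\xi_2=t$, we know that $1-\xi_1\ge t$. Choosing $(1,1)$ if $t\le1/M$ and $(1,0)$ otherwise thus guarantees profit $M$. By Proposition 1 and scaling, no rule of degree $d$ guarantees more than $(d+1)^2$. Once $M\ge(d+1)^2$ and $M^2\ge\max_{[0,1]}|F'|$, the rule $(1,F(t)/M)$ attains this value, with $F$ as in Lemma 4. Hence, affine rules have no constant approximation ratio on two-item knapsacks.

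## 4. $K$-adaptability

We return to certain objectives and consider policies that take at most $K$ values, called plans (Bertsimas and Caramanis 2010; Vayanos et al. 2026). Let $G_K(m,q)$ be the supremum of their gain over all packing instances with at most $m$ uncertain constraints and at most $q$ queries. We write

$$\bar\kappa:=\min\{m,q+1\},\qquad\bar H_K:=\sum_{k=1}^K\frac{H_k}k=\tfrac12\ln^2K+O(\ln 2K).$$

### 4.1. Upper bounds

The adversary must find one observation that excludes all plans, which is a covering problem. A similar problem appears in Awasthi et al. (2019). We adapt the greedy analysis of Chvátal (1979).

**Lemma 5.** *Let $D\ge0$ have $m$ rows and at most $K$ columns. Let $\lambda\in\Delta_m$ satisfy $\sum_i\lambda_iD_{ik}\ge\rho>0$ for all $k$. Then, some $t\ge0$ satisfies $\max_it_iD_{ik}\ge1$ for all $k$ and $\|t\|_1\le\bar H_K/\rho$. If all entries of $D$ are at most $B$, the same $t$ satisfies $\|t\|_1\le2H_K\ln(2B/\rho)/\rho$.*

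*Proof.* Start from $t=0$. While a set $U$ of $u>0$ columns remains, choose a row $i$ with $\sum_{k\in U}D_{ik}\ge\rho u$. Let $n(\theta):=|\{k\in U:D_{ik}\ge\theta\}|$, and let $\theta>0$ maximize $\theta n(\theta)$, with maximum $\delta$. Add $1/\theta$ to $t_i$ and remove these $j:=n(\theta)$ columns. This increases $\|t\|_1$ by $j/\delta$.

The $v$-th largest entry of row $i$ on $U$ is at most $\delta/v$, so $\rho u\le\delta H_u$. Since $H_v/v$ is decreasing,

$$\frac j\delta\le\frac{jH_u}{\rho u}\le\frac1\rho\sum_{v=u-j+1}^u\frac{H_v}v.$$

Summing over all steps gives the first bound.

If the entries are at most $B$, then $\rho u\le\int_0^Bn(\theta)\,d\theta\le\rho u/2+\delta\ln(2B/\rho)$. Hence, $j/\delta\le(2\ln(2B/\rho)/\rho)\,j/u$. The terms $j/u$ sum to at most $H_K$, which gives the second bound. $\square$

**Lemma 6.** *Consider an instance with nonnegative loads and a policy for $(x,w)$ with at most $K$ plans and cost at most $z$. Let $C:=\{y\in\mathcal Y_0(x):c^\top y\le z\}$, and suppose that $\rho:=\min_{y\in C}\max_{i,\xi}L_i(x,y,\xi)$ is positive. Then,*

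$$\rho\le\bar H_K\qquad\text{and}\qquad\rho\le4H_K\ln(4\bar\kappa/\rho).$$

*Proof.* We omit $x$. The affine functions $\sum_i\lambda_iL_i(\cdot,\xi^i)$, with $\lambda\in\Delta_m$ and $\xi^i\in\Xi$, form a compact convex set, namely the convex hull of the $m$ convex sets $\{L_i(\cdot,\xi):\xi\in\Xi\}$. By the minimax theorem, one of them is at least $\rho$ on $C$. Fix its $\lambda$ and $\xi^i$, and let $D_{ik}:=L_i(y^k,\xi^i)$, where the $y^k\in C$ are the plans. Then, $\sum_i\lambda_iD_{ik}\ge\rho$ for all $k$.

For $t\in\Delta_m$, let $\bar\xi:=\sum_it_i\xi^i$. The plan $y^k$ used at $w\circ\bar\xi$ satisfies $t_iD_{ik}\le L_i(y^k,\bar\xi)\le1$ for all $i$. Thus, the vector given by Lemma 5 has norm at least $1$, since otherwise its normalization would violate this property for every $k$. This proves $\rho\le\bar H_K$.

By Lemma 1, there is $\eta\in E(w)$ with $\eta^i\in\xi^i/\bar\kappa+(1-1/\bar\kappa)\Xi$ for all $i$. The $m$ scenarios $(\eta^i+\bar\xi)/2$ yield the same observation, so a single plan $y^k$ is feasible for all of them. It follows that

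$$(1/\bar\kappa+t_i)D_{ik}\le2\quad\text{for all }i.$$

Hence, for every $t\in\Delta_m$, some column with all entries at most $2\bar\kappa$ satisfies $\max_it_iD_{ik}\le2$. Apply Lemma 5 to the columns with entries at most $B=2\bar\kappa$. The resulting vector has norm at least $1/2$ by the same normalization argument, which gives the second inequality. $\square$

### 4.2. Lower bounds

We use the diagonal instance that also underlies the result of El Housni and Goyal (2018). The instance $(\mathrm I_n)$ has $\Xi=\{\xi\in\mathbb R^n_{\ge0}:\|\xi\|_1\le1\}$, $n-1$ queries, $\mathcal Y_0=[0,n^2]^n$, profit $\frac1n\sum_iy_i$, and loads $\xi_iy_i$ for $i\in[n]$. Its static profit is $1$.

Querying the first $n-1$ coordinates reveals $t:=(\mu_1,\dots,\mu_{n-1},1-\sum_{i<n}\mu_i)\in\Delta_n$, and all remaining scenarios satisfy $\xi\le t$. It therefore suffices to find plans such that, for every $t\in\Delta_n$, one of them has $t_iy_i\le1$ for all $i$.

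**Lemma 7.** *Let $a_1<\dots<a_J$ be reals in $(0,n)$, and let $a_0:=0$. For each $j\in[J]$, let $\mathcal F_j$ be a family of subsets of $[n]$ of size $s_j\ge1$ such that every set of at most $a_j$ elements is disjoint from some member of $\mathcal F_j$. Then, $\sum_j|\mathcal F_j|$ plans guarantee in $(\mathrm I_n)$ the profit*

$$\rho:=\sum_{j=1}^J(a_j-a_{j-1})\frac{s_j}n.$$

*Proof.* To each $S\in\mathcal F_j$, associate the plan equal to $\rho n/s_j\le n^2$ on $S$ and $0$ elsewhere. Its profit is $\rho$.

Fix $t\in\Delta_n$. If, for some $j$, at most $a_j$ coordinates of $t$ exceed $s_j/(\rho n)$, a member of $\mathcal F_j$ avoiding them gives a feasible plan. Otherwise, let $\tau(u)$ be the $\lceil u\rceil$-th largest coordinate of $t$. Then, $\tau>s_j/(\rho n)$ on $(a_{j-1},a_j]$ for every $j$, so that

$$1=\int_0^n\tau(u)\,du>\sum_j(a_j-a_{j-1})\frac{s_j}{\rho n}=1,$$

a contradiction. $\square$

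We give two constructions. The first is explicit. The second applies the standard probabilistic construction of covering designs (Erdős and Spencer 1974) at many scales.

**Lemma 8.** *(a) For integers $u\ge1$ and $J\ge0$, and $n=2^{J+1}u$, at most $2^{J+1}4^u$ plans guarantee profit $u(J+2)/4$ in $(\mathrm I_n)$.*

*(b) For large $K$, at most $K$ plans guarantee profit $\frac12\ln^2K-O(\ln K\ln\ln K)$ in $(\mathrm I_K)$.*

*Proof.* (a) For $j=0,\dots,J$, divide $[n]$ into $2^j$ equal blocks and each block into $2u$ equal cells. The family of level $j$ consists of all unions of $u$ cells from one block. It has at most $2^j4^u$ members, each of size $n/2^{j+1}$. A set of at most $2^ju$ elements has at most $u$ elements in some block, so it misses $u$ cells of that block. Lemma 7, with thresholds $u,2u,\dots,2^Ju$, gives profit $u/2+Ju/4$.

(b) Let $n:=K$, $\Lambda:=\ln K$, and $M:=K/\Lambda^4$. For $j\ge1$, define

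$$a_j:=\Lambda^2e^{j/\Lambda},\qquad b_j:=\ln(M/a_j),\qquad s_j:=\lfloor nb_j/a_j\rfloor.$$

Let $J\le\Lambda^2$ be the largest index with $b_J\ge1$. For $j\in[J]$, we have $b_j\le\Lambda$, $a_j\le n/\Lambda$, and $\Lambda^4\le nb_j/a_j\le n/\Lambda$.

Using $1-v\ge e^{-v/(1-v)}$ and $\Lambda\ge4$, a uniformly random set of size $s_j$ avoids a given set of size $\lfloor a_j\rfloor$ with probability

$$\prod_{k=0}^{\lfloor a_j\rfloor-1}\Big(1-\frac{s_j}{n-k}\Big)\ge\exp\Big(-\frac{a_js_j}{n-a_j-s_j}\Big)\ge e^{-b_j(1+4/\Lambda)}\ge\frac{a_j}{e^4M}.$$

There are at most $e^{a_j\Lambda}$ sets of size $\lfloor a_j\rfloor$. By the union bound, $\lfloor e^4M\Lambda\rfloor+1$ independent draws form a suitable family $\mathcal F_j$ with positive probability. The total number of plans is at most $e^4K/\Lambda+\Lambda^2$, which is at most $K$ for large $K$.

Since $a_j-a_{j-1}\ge(1-e^{-1/\Lambda})a_j$, Lemma 7 gives profit at least $(1-e^{-1/\Lambda})(1-\Lambda^{-4})\sum_jb_j$. Let $\beta:=\Lambda-6\ln\Lambda$. Then, $b_j=\beta-j/\Lambda$ and $J=\lfloor\Lambda(\beta-1)\rfloor$. As $b_1+b_J\ge\beta$, we have $\sum_jb_j\ge J\beta/2$. The profit is therefore at least $\Lambda^2/2-O(\Lambda\ln\Lambda)$. $\square$

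### 4.3. The gain of $K$ plans

Combining the two sides gives our last theorem.

**Theorem 3.** *Let $m,K\ge1$ and $q\ge0$. Let $N:=\min\{\bar\kappa,K\}$ and $\nu:=\min\{\bar\kappa,\log_2(2K)\}$. Then,*

$$\frac1{64}\,\nu\log_2\frac{2N}\nu\ \le\ G_K(m,q)\ \le\ 4\,\nu\log_2\frac{2N}\nu.$$

*Moreover, $G_K(m,q)\le\bar H_K$ always holds, and $G_K(m,q)=(\frac12+o(1))\ln^2K$ as $K\to\infty$, uniformly over $\bar\kappa\ge K$.*

*Proof.* The last sentence follows from Lemma 6 and Lemma 8(b). For the displayed bounds, note that $1\le\nu\le N$.

We start with the upper bound. If $\nu=\bar\kappa$, it follows from Theorem 2. Otherwise, $\nu=\log_2(2K)\ge H_K$, and we bound the number $\rho$ of Lemma 6. If $N=\bar\kappa$, then $\rho\le4\nu\ln(4N/\rho)$, so either $\rho\le4\nu$ or $\rho\le4\nu\ln(N/\nu)$. If $N=K$, then $\rho\le H_K^2\le\nu^2$, while $\log_2(2N/\nu)=\nu-\log_2\nu\ge\nu/4$. The bound holds in each case.

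For the lower bound, suppose first that $\nu<8$. Then, $N<128$, so the claimed bound is at most $1$ and holds trivially. If $\nu\ge8$, take $u:=\lfloor\nu/4\rfloor\ge\nu/8$ and $J:=\lfloor\frac12\log_2(N/\nu)\rfloor$ in Lemma 8(a). We have $n=2^{J+1}u\le N/2\le\bar\kappa$, so $(\mathrm I_n)$ has at most $m$ uncertain constraints and $q$ queries. The number of plans is at most $2\sqrt{K/8}\,\sqrt{2K}=K$. Since $J+2\ge\frac12\log_2(2N/\nu)$, the profit is at least $\frac1{64}\nu\log_2(2N/\nu)$. $\square$

Theorems 2 and 3 separate the two approximations. The largest possible gain, $\bar\kappa$, is reached by rules of degree $O(\sqrt{\bar\kappa})$. Reaching a fixed fraction of it requires $K=2^{\Omega(\bar\kappa)}$ plans.

The same lemmas also sharpen the bound of Awasthi et al. (2019) for column-wise uncertainty without a first stage.

**Corollary 2.** *Consider $\max\{\mathbf 1^\top y:Wy\le\mathbf 1,\ y\ge0\}$, where the $n$ columns of $W$ range independently over compact convex sets $U_k\subseteq\mathbb R^m_{\ge0}$, each containing a nonzero vector. The ratio of the fully adjustable value to the static value is at most $\bar H_n$. For $m=n$, it can be as large as $(\frac12-o(1))\ln^2n$.*

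*Proof.* Let $D_{ik}:=\max\{b_i:b\in U_k\}$. The static constraints are $Dy\le\mathbf 1$. If the static value is $v$, duality gives $\lambda\in\Delta_m$ with $\sum_i\lambda_iD_{ik}\ge1/v$ for all $k$. Take $t$ from Lemma 5, so that $\|t\|_1\le v\bar H_n$. For each $k$, choose a column in $U_k$ attaining $D_{ik}$ for some $i$ with $t_iD_{ik}\ge1$. Then, $t$ is dual feasible in this scenario, which proves the upper bound.

Conversely, let the columns of $D$ be the plans of Lemma 8(b) for $K=n$, repeated if necessary, each of profit $\rho$. Let $U_k:=\operatorname{conv}\{0,D_{1k}e_1,\dots,D_{nk}e_n\}$, where $e_i$ is the $i$-th unit vector. The dual vector $\mathbf 1/(n\rho)$ bounds the static value by $1/\rho$. In any scenario, a dual feasible $t$ satisfies $\max_it_iD_{ik}\ge1$ for all $k$. Since some plan is feasible for $t/\|t\|_1$, we get $\|t\|_1\ge1$. Thus, the adjustable value is at least $1$. $\square$

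## 5. Conclusion

The absence of value of discovery for one uncertain constraint is the extreme case of a sharp bound governed by the weight $\alpha^*$. For packing problems with a certain objective and a dense structure, this weight determines the exact largest gain of arbitrary policies and of polynomial rules. We also obtained the largest gain of $K$-adaptability, over all uncertainty sets, up to absolute constants.

These results are worst-case statements over the data, and they do not provide algorithms for finding optimal queries. Two questions left open are the exact value of $G_K(m,q)$ and the exact gain of polynomial rules for structures that are not dense.
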